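# The Limits of Disclosure in Chasing Contests

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far information can move the present-biased leader in the chasing contest of Chen and Liu. The leader is sophisticated, needs one breakthrough to win a fixed prize $v$, and conditions his effort on time and messages. Under their public and hidden policies, he wins with probability at most $\delta$, which he already attains alone. If the chaser's victory can be concealed, we find his maximal effort and winning probability exactly. A non-strategic chaser attains both for all parameters, and their strategic chaser does so on an explicit range. If the principal can also withhold the leader's own breakthrough and set the deadline, a *review calendar* with no chaser lowers his probability of not winning to $\Pi=\prod_{j\ge0}1/z_j$, where $z_0=\beta\lambda v/c>1$ and $z_{j+1}=1+\beta\ln z_j$. When $\lambda v\ge2c$, no chaser, deadline or disclosure policy brings this probability below $\Pi/52$. Its minimum is therefore of order $(1-\beta)^2$ for a mild bias, and the reciprocal of a product of iterated logarithms for a large prize.

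## 1 Introduction

A principal who cannot change a prize can often still control what her agent knows. Chen and Liu (2025) study this possibility in a *chasing contest*, where a present-biased leader who needs one more breakthrough faces a time-consistent chaser who needs two. They compare two policies: the chaser's first breakthrough is either announced (the *public* contest) or withheld (the *hidden* contest). Their motivating example is a supervisor who hires an assistant to compete with a procrastinating student.

Both policies reveal two other facts at once: that the chaser has finished, and that the leader has. A supervisor may control these as well. She need not mention that the assistant has solved the problem, and she is often the one who can tell whether the student's work is good enough. This paper asks how much can be obtained from the leader when *all* of this information is at her disposal. We measure performance by $F$, the probability that the leader does not win.

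### 1.1 Main Findings

Let $\beta$ be the leader's present-bias factor, $\lambda$ the arrival rate and $c$ the flow cost of effort. Put $z=\beta\lambda v/c>1$, $\delta=(z-1)/(z-\beta)$ and $r=\delta/(1-\delta)$. Our bounds concern a sophisticated leader whose effort depends on time and messages.

Proposition 1 treats a leader who observes his own breakthrough. As long as the chaser's victory ends the contest openly, his expected effort is at most $\delta/\lambda$, as if there were no chaser. Concealing her victory raises this ceiling to $(1-e^{-r})/\lambda$, and no further. Proposition 2 attains the new ceiling, with Chen and Liu's own chaser for a range of parameters and a suitable deadline, and with a non-strategic chaser otherwise.

Our main result concerns a leader whose breakthrough is observed only by the principal. Proposition 3 constructs a calendar of truthful reviews for the contest without a chaser. Counting backward from the deadline, the gaps between reviews are $\lambda^{-1}\ln z_0,\ \lambda^{-1}\ln z_1,\ldots$, where $z_0=z$ and $z_{j+1}=1+\beta\ln z_j$. In its unique equilibrium,
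$$F=\Pi(z):=\frac1{z_0z_1z_2\cdots}.$$
Proposition 4 shows that, when $\lambda v\ge2c$, every chaser, deadline and disclosure policy yields $F\ge\Pi(z)/52$. The policy may be random, private and history dependent. Thus the calendar is optimal up to a constant that depends on no parameter, whereas its advantage over the public and hidden contests is unbounded (Corollary 1).

The reason is that a procrastinator needs early success to be worth more than late success. With a fixed prize, the principal can create this difference by making him wait longer for good news when he succeeds late, since he keeps working while he waits. However, waiting also weakens his incentive, because he suspects that he has already succeeded. A silent period costs exponentially in its length and rewards earlier effort only linearly. Each period therefore supports a preceding one of logarithmic length. The lower bound shows that more elaborate policies gain only a bounded amount of effort over all these periods together.

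### 1.2 Related Literature

The model and the leader's incentive condition come from Chen and Liu (2025), who use the instantaneous-gratification preferences of Harris and Laibson (2013). Brocas and Carrillo (2001) show that competition can mitigate procrastination. That rewards should fall with delay is the lesson of O'Donoghue and Rabin (1999), and similar schedules arise in Green and Taylor (2016). Our constructions imitate such schedules through information. Habibi (2020) studies feedback to a present-biased agent, and Halac et al. (2017) study contests in which rivals' successes are hidden.

The closest work on withholding an agent's own success is Ely et al. (2025), from whom we take this information structure. Their agent is time-consistent and their principal also designs payments. The optimum is a silent phase followed by full transparency, whereas our calendar is most transparent at the start and silent at the end. Ely et al. (2023) obtain feedback cycles of fixed length in contests. Cetemen et al. (2026) use release from future work as a reward when pay is capped, with one review and a time-consistent agent. Sums of iterated logarithms also arise in unbounded search (Bentley and Yao, 1976). We are not aware of an earlier bound of this form in an incentive problem.

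Section 2 presents the model. Sections 3 and 4 study concealment of the chaser's victory and of the leader's breakthrough. Section 5 compares them, Section 6 discusses the scope of the results, and Section 7 concludes. Appendix A contains all proofs.

## 2 The Model

We choose units so that $\lambda=c=1$. A principal sets a deadline $T<\infty$. The leader (he) privately chooses effort $a_t\in[0,1]$, with cumulative effort $A_t=\int_0^ta_s\,ds$. He has a single breakthrough left, which arrives with hazard rate $a_t$ at a date $S$, where $S=\infty$ if it does not arrive by $T$. The chaser (she) finishes at a date $C$, with $C=\infty$ if she never does or is absent. The leader receives $v$ if $S\le\min\{T,C\}$. Let $D$ indicate that he does not, so that $F=\mathbb E[D]$.

Each self of the leader bears his current effort cost in full and weights all later payoffs, including the prize, by $\beta\in(0,1)$. We maintain the participation conditions of Chen and Liu.

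**Assumption 1.** *$z=\beta v>1$ and $v\ge2$.*

In these units $\delta=(z-1)/(z-\beta)$ and $r=(z-1)/(1-\beta)$.

Since effort is private, the principal and the chaser can respond to it only through $S$. We therefore describe a disclosure policy and the chaser's behavior together. A space $\Omega$ with filtration $(\mathcal G_t)$ records the chaser's progress, all randomization and all messages, and $C$ is a stopping time. The leader's information is any subfiltration $\mathcal I_t\subseteq\mathcal G_t$. For each $s\in(0,T]\cup\{\infty\}$, let $\mathbb P^s$ be the law on $\Omega$ when $S=s$. We require only that $\mathbb P^s$ be measurable in $s$ and agree with $\mathbb P^\infty$ on $\mathcal G_{s-}$, so that nothing anticipates the breakthrough. The principal may also close the contest openly, after which effort is zero by rule.

A strategy of the leader is an $(\mathcal I_t)$-predictable process $a$. As in Chen and Liu's Markov strategies, it depends on time and on what he has been told, and not separately on his past effort. It induces the joint law
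$$\mathbb P(d\omega,ds)=a_se^{-A_s}\,\mathbb P^s(d\omega)\,ds\quad(s\le T),\qquad \mathbb P(d\omega,\{\infty\})=e^{-A_T}\,\mathbb P^\infty(d\omega).\tag{1}$$
Write $A=A_T$ for total effort, $X=A_{S\wedge T}$ for effort up to the breakthrough, and $W=A-X$ for effort after it.

An extra instant of effort at $t$ moves probability from $\{S>t\}$ to $\{S=t\}$. On an event $B\in\mathcal I_{t-}$, it costs $\mathbb P(B)$ per unit of time and lowers the expected future loss by
$$\Delta_t(B)=\mathbb E\big[1_B1_{\{S>t\}}(vD+A-A_t)\big]-\mathbb E^t\big[1_Be^{-A_t}(vD+A-A_t)\big],$$
where the last $D$ is evaluated at $S=t$.

**Definition 1.** *The leader is in equilibrium if, for almost every $t$ and all $B\in\mathcal I_{t-}$ on which the contest is open,*
$$\beta\Delta_t(B)\ge\mathbb P(B)\ \text{ if }B\subseteq\{a_t>0\},\qquad \beta\Delta_t(B)\le\mathbb P(B)\ \text{ if }B\subseteq\{a_t<1\}.\tag{2}$$

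When both finishing dates are announced, (2) compares $\beta v$ with $1+\beta U_t$, where $U_t$ is the continuation payoff. This is Chen and Liu's Lemma 1. As in the derivation of that lemma, a self may pause without binding his successors. We use this condition rather than their equilibrium formulas. Our bounds need only the first half of (2), and they do not require the chaser to behave optimally.

All the bounds follow from one inequality. Let $Q=vD+W$ and $\mathbb E_+[\,\cdot\,]=\mathbb E[\,\cdot\,;X>0]$.

**Lemma 1.** *Let $H(x)=h+\int_0^x\nu$, where $h\ge0$ and $\nu\ge0$ is measurable and bounded on $[0,T]$, and let $J(x)=\int_0^xH$. In any equilibrium,*
$$\mathbb E_+[H(A)]\le\beta\,\mathbb E_+\big[H(X)Q+J(X)-\nu(X)Q\,1_{\{S<\infty\}}\big].\tag{3}$$

In words, (3) adds up the incentive conditions of all the selves, weighting each by the effort exerted before him. Calendar time and messages no longer appear.

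## 3 Sealed Chasing Contest

In this section the leader observes his own breakthrough and stops when it arrives, so $W=0$.

**Proposition 1.** *Suppose the leader observes his own breakthrough. For every deadline, chaser, policy and equilibrium:*

*(i) If the contest is closed as soon as the chaser finishes, then $\mathbb E[A]=1-F\le\delta$.*

*(ii) Whether or not it is closed,*
$$\mathbb E[A]\le1-e^{-r}\quad\text{and}\quad F\ge F_S:=\frac{1-\beta+\beta e^{-r}}z.$$

Part (i) covers the public and hidden contests. Without a chaser, the leader works for the last $\ln\frac1{1-\delta}$ units of time and wins with probability $\delta$, provided the deadline allows it (Chen and Liu, Lemma 2). An open rival can thus change when he works but cannot raise his expected effort above this level.

The bounds in part (ii) are strictly more permissive, because $e^{-r}<1/(1+r)=1-\delta$. To attain them, consider the *sealed chasing contest*. The leader is told nothing about the chaser before $T$, not even that she has won. The chaser is told as soon as the leader finishes.

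**Proposition 2.** *In each of the following cases, the sealed contest has an equilibrium in which both bounds of Proposition 1(ii) hold with equality:*

*(i) $T\ge r$, and the chaser is non-strategic, with $\mathbb P^\infty(C<t)=(1-\beta)t/z$ for $t\le r$.*

*(ii) The chaser is that of Chen and Liu: she is time-consistent, needs two breakthroughs, observes her own progress, and has arrival rate $1$, flow cost $1$ and prize $v$. Moreover, $v\ge4$, $z\le e(1-\beta)$ and $T=t^*+\ln2$, where $(1+t^*)e^{-t^*}=1/z$.*

Intuitively, a rival who may already have won acts as a declining prize. The leader's effort adjusts to her speed, so her exact finishing distribution does not matter. For example, $\beta=0.4$ and $v=4$ satisfy case (ii). Expected effort is then $0.632$, against at most $0.5$ in the public and hidden contests. The leader's winning probability also rises, from at most $0.5$ to $0.533$.

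## 4 Reviewed Contest

We now let the principal observe $S$ privately and decide what the leader learns about it.

### 4.1 The Calendar

Define
$$z_0=z,\qquad z_{j+1}=1+\beta\ln z_j,\qquad \ell_j=\ln z_j.$$
Since $\ell_{j+1}\le\beta\ell_j$, the sum $L=\sum_j\ell_j$ is at most $\ell_0/(1-\beta)$, and $\Pi(z)=e^{-L}$.

**Definition 2.** *The* review calendar *has no chaser, deadline $T=L$, and review dates $T_j=L-\sum_{i<j}\ell_i$. At each $T_j$ the principal reports truthfully whether the breakthrough has arrived. She says nothing between reviews.*

**Proposition 3.** *The review calendar has a unique equilibrium, up to null sets. The leader works at full rate until a review reports success, and $F=\Pi(z)<1-\delta$.*

The reviews accumulate at date $0$, but a few suffice for part of the gain. Keeping only the last $n+1$ periods, and shortening the deadline accordingly, gives $F=1/(z_0\cdots z_n)$ by the same proof. The leader's ex ante payoff under the full calendar is $v-1/\beta$, exactly what he obtains alone with immediate feedback.

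### 4.2 The Lower Bound

Define
$$\Psi(z)=\left(\frac{1-\beta^2}{z-\beta^2}\right)^{1+\beta}.$$

**Proposition 4.** *Under Assumption 1, for every deadline, chaser, policy and equilibrium:*

*(i) $F\ge\Pi(z)/52$.*

*(ii) If there is no chaser, or the contest is closed as soon as she finishes, then $F\ge\Psi(z)$. If in addition $z\le e$, then $F\ge\Pi(z)/1.35$.*

Part (i) allows the principal to conceal both finishing dates, randomize, pool the two kinds of news, and keep the deadline secret. Part (ii) is sharper for moderate prizes. For example, take $\beta=0.9$ and $v=2$. The public and hidden contests give $F\ge0.111$, the calendar gives $F<0.052$, and no policy covered by part (ii) gives $F<0.043$.

The proof of part (i) rests on the following inequality for $M(x)=\mathbb P(A>x)$:
$$M(x)\le zF+\beta\int_x^\infty\min\{M(u),e^{-x}\}\,du\quad\text{for almost every }x>0.\tag{4}$$
The left side is the cost of effort at level $x$. The right side bounds what that effort can save, namely the prize and later work. The minimum reflects that only a leader who has not yet succeeded can save anything. Iterating (4) reproduces the recursion for $z_j$ with errors of relative size $1/z_j$. These errors are summable while $z_j$ is large, and an exponential weight in Lemma 1 handles the remaining periods.

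## 5 Comparison

Table 1 collects the results. In each row, the principal also chooses the deadline and the chaser.

| What the principal may conceal | Infimum of $F$ |
|---|---|
| The chaser's intermediate progress | $(1-\beta)/(z-\beta)$ |
| Also the chaser's victory | $(1-\beta+\beta e^{-r})/z$ |
| Also the leader's own breakthrough | Between $\Pi(z)/52$ and $\Pi(z)$ |

Table 1: The limits of disclosure.

Let $F^*$ be the infimum in the last row, and let $\ln_n$ be the $n$-fold iterated logarithm.

**Corollary 1.**

*(i) For fixed $v\ge2$ and $\beta\to1$, $F^*$ is of order $(1-\beta)^2$. The first two entries of Table 1 are of order $1-\beta$.*

*(ii) For fixed $\beta$ and $v\to\infty$, the first two entries are of order $1/v$. For every $n\ge1$ and $\varepsilon>0$,*
$$F^*\cdot v\ln_1v\cdots\ln_nv\to0,\qquad F^*\cdot v\ln_1v\cdots\ln_{n-1}v\,(\ln_nv)^{1+\varepsilon}\to\infty.$$

In both limits, news about the chaser changes at most a constant, while news about the leader's own progress changes the rate. When the bias is mild, it squares the order of the failure probability. When the prize is large, it gains every iterated logarithm but no higher power of any of them.

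## 6 Discussions

First, information is a limited substitute for payments. Suppose the prize could fall linearly from $v$ at date $0$ to $1/\beta$ at the deadline $r$. The calculation behind Proposition 2(i) shows that an informed leader with no rival would work throughout, giving $F=e^{-r}$. This is exponentially small in both limits of Corollary 1, and no disclosure policy comes close to it.

Second, our criterion concerns the leader, and a chaser can still be valuable for her own output. If she wins with probability $w$, Proposition 4 bounds the probability that nobody wins below by $\Pi(z)/52-w$. Any larger improvement must consist of her victories.

Third, past effort affects the leader's beliefs once his breakthrough is hidden. The calendar equilibrium survives if later selves can react to past effort, because a lapse within a period only strengthens the incentive to work for the rest of it. Our lower bounds, however, do not cover strategies in which later selves punish earlier lapses.

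## 7 Conclusion

This paper bounds what disclosure can obtain from a sophisticated present-biased leader with a fixed prize. The two policies of Chen and Liu cannot raise his expected effort above the one-person ceiling, while concealing the chaser's victory lifts it to an exact higher level. Withholding the leader's own breakthrough changes the order of his failure probability, and a deterministic calendar attains the best order. We have not optimized the constant $52$, and the exactly optimal policy in this last case remains open.

## Appendix A Proofs

We first record two consequences of (1). Since $a_se^{-A_s}$ is $\mathcal G_{s-}$-measurable, the substitution $x=A_s$ gives, for bounded measurable $f$,
$$\mathbb E[f(X);S<\infty]=\mathbb E^\infty\!\int_0^Af(x)e^{-x}dx,\qquad \mathbb E[f(X);S=\infty]=\mathbb E^\infty[f(A)e^{-A}].\tag{A.1}$$
Adding the two identities for $f=1_{(x,\infty)}$ gives the first formula below, and the second follows from it:
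$$\mathbb P(X>x)=e^{-x}\,\mathbb P^\infty(A>x),\qquad \mathbb E[f(X);S<\infty]=\mathbb E\!\int_0^Xf(x)\,dx.\tag{A.2}$$
In particular, $\mathbb E[X]=\mathbb P(S<\infty)=1-\mathbb E^\infty[e^{-A}]$ and $F\ge\mathbb E^\infty[e^{-A}]>0$. Also, $X>0$ almost surely on $\{S<\infty\}$. On $\{S=\infty\}$ we have $W=0$ and $Q=v$. Hence $\{X>0\}=\{A>0\}$ almost surely.

### A.1 Proof of Lemma 1

Both sides of the first inequality in (2) are finite signed measures in $B$. We may therefore integrate it against the nonnegative $\mathcal I_{t-}$-measurable weight $a_t\nu(A_t)$. Integrating also over $t$ and using (1),
$$\mathbb E\!\int_0^A\nu(x)\,dx\le\beta\,\mathbb E\Big[\int_0^X\nu(x)(Q+X-x)\,dx-\nu(X)Q\,1_{\{S<\infty\}}\Big].\tag{A.3}$$
This is (3) for $h=0$. Next take $\nu=\varepsilon^{-1}1_{[0,\varepsilon]}$, drop the last term, and let $\varepsilon\to0$. Dominated convergence gives $\mathbb P(X>0)\le\beta\,\mathbb E_+[Q+X]$, which is (3) for $H\equiv1$. Since (3) is linear in $H$, the lemma follows. ∎

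### A.2 Proof of Proposition 1

Let $p=\mathbb P(X>0)$. Here $A=X$ and $\mathbb E_+[D]=p-(1-F)$. Taking $H\equiv1$ in (3) gives
$$z(1-F)\le(z-1)p+\beta\,\mathbb E[X]\le z-1+\beta\,\mathbb E[X].\tag{A.4}$$

**Part (i):** Every breakthrough wins, so $\mathbb E[X]=1-F$. Then (A.4) gives $1-F\le\delta$.

**Part (ii):** Take $H(x)=e^x$ in (3) to obtain
$$\mathbb E_+[e^X]\le\beta\,\mathbb E[e^X-1]+z\,\mathbb E_+[e^X;S=\infty].$$
By (A.1), the last expectation is $p$. By (A.2), $\mathbb E[e^X-1]=\mathbb E^\infty[A]$. Thus $(1-\beta)\mathbb E^\infty[A]\le(z-1)p$, so $\mathbb E^\infty[A]\le r$. Jensen's inequality gives $\mathbb E[X]=1-\mathbb E^\infty[e^{-A}]\le1-e^{-r}$. Substituting into (A.4) yields $F\ge F_S$. ∎

### A.3 Proof of Proposition 2

*Step 1: The leader.* Let $q(t)=\mathbb P^\infty(C\ge t)$. Suppose that on some interval $[0,t^*]$ the function $q$ is continuously differentiable, with $q(0)=1$, $q(t^*)=1/z$ and $-q'\le(1-\beta)/z$. Until his breakthrough, let the leader choose
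$$a_t=-\frac{z\,q'(t)}{1-\beta}\in[0,1]\quad\text{for }t\le t^*,\qquad a_t=0\quad\text{for }t>t^*.$$
His continuation payoff solves $U'=-a(vq-1-U)$ with $U(t^*)=0$. The solution on $[0,t^*]$ is $U=vq-1/\beta$.

Condition (2) compares $\beta(vq-U)$ with $1$. They are equal on $[0,t^*]$, and afterwards $\beta(vq-U)=zq\le1$. The leader is therefore in equilibrium. Absent a breakthrough, his total effort is $z(1-1/z)/(1-\beta)=r$, so $\mathbb E[A]=1-e^{-r}$. Finally, $v(1-F)-\mathbb E[A]=U(0)=v-1/\beta$ gives $F=F_S$.

This proves case (i), with $t^*=r$.

*Step 2: The chaser in case (ii).* If she works throughout $[0,t^*]$, then $q(t)=(1+t)e^{-t}$ there. Since $-q'=te^{-t}\le1/e\le(1-\beta)/z$, Step 1 applies, with $a_t=zte^{-t}/(1-\beta)$ on $[0,t^*]$. It remains to check that she is willing to do so. Below, $a$ and $A_t$ denote the leader's path before his breakthrough, and $\varphi=1/(v-1)\le1/3$.

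With one breakthrough left, her expected effort equals her winning probability. Her payoff is thus $v-1$ times that probability, and full effort is optimal. The resulting winning probability $V(t)$ satisfies $V'=(1+a)V-1$ and $V(t^*)=1-e^{-\ln2}=1/2$.

With two left, a path of cumulative effort $N$ yields
$$(v-1)\int_0^Tg(s)\,d\big(1-e^{-N_s}\big),\qquad g(s)=e^{-A_s}\big(V(s)-\varphi\big).$$
If $g$ is nonincreasing, it is optimal from any date to work exactly while $g>0$. Now $g'=-e^{-A_s}d$, where $d=1-V-\varphi a$. After $t^*$, $d=1-V\ge0$. On $[0,t^*]$ we have $a'\ge-a$, so
$$d'\le(1+a)d+a\big[\varphi(2+a)-1\big]\le(1+a)d.$$
Hence $d(t)\exp\big(-\int_0^t(1+a)\big)$ is nonincreasing on $[0,t^*]$. As $d(t^*)\ge1/2-1/3>0$, we obtain $d\ge0$. So $g$ is nonincreasing, and $g(t^*)>0$ implies that she works throughout $[0,t^*]$. ∎

### A.4 Proof of Proposition 3

After a positive review, $\Delta_t=0$ and the leader stops. Let $\Lambda_j$ be the expected value of $vD+A-A_{T_j}$ after a negative review at $T_j$. We show by induction that $\beta\Lambda_j=z_j$. This holds for $j=0$, as $\Lambda_0=v$.

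Let $B$ be the event of a negative review at $T_{j+1}$. No message arrives during $(T_{j+1},T_j)$, so on $B$ the leader follows a deterministic path there. Let its total effort be $\alpha\le\ell_j$. A breakthrough within the period does not change this path. Hence, for every $t$ in the period,
$$\beta\Delta_t(B)/\mathbb P(B)=\beta e^{-\alpha}\Lambda_j=e^{\ell_j-\alpha}.$$
If $\alpha<\ell_j$, condition (2) requires full effort almost everywhere, a contradiction. If $\alpha=\ell_j$, condition (2) holds. Full effort is thus the unique equilibrium behavior, and
$$\beta\Lambda_{j+1}=\beta\big(\ell_j+e^{-\ell_j}\Lambda_j\big)=\beta\ell_j+1=z_{j+1}.$$
It follows that $F=e^{-L}$, and that the ex ante payoff is $v-\lim_j\Lambda_j=v-1/\beta$.

Last, $1-e^{-\ell_j}<\ell_j$ is equivalent to $z_j-\beta<z_j(z_{j+1}-\beta)$. Multiplying these inequalities over $j$ and using $z_j\to1$ gives $z-\beta<(1-\beta)/\Pi(z)$, that is, $\Pi(z)<1-\delta$. ∎

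### A.5 Proof of Proposition 4

Put
$$\theta=\frac1{1+\beta},\qquad\gamma=1-\theta=\beta\theta,\qquad Y(\xi)=zF+\beta\int_\xi^\infty M(u)\,du.$$
Note that $Y(\xi)=\beta\,\mathbb E[vD+(A-\xi)^+]$. We use three lemmas.

**Lemma A.1.** *For almost every $x>0$, inequality (4) holds and $M(x)\le ze^{-x}$.*

*Proof.* Let $K(x)=\mathbb E[vD+A-x;\,X>x]$. Dropping the last term in (A.3) gives $\int\nu M\le\beta\int\nu K$ for every admissible $\nu$. So $M\le\beta K$ almost everywhere. Moreover,
$$K(x)\le vF+\int_x^\infty\mathbb P(A>u,\,X>x)\,du,$$
and $\mathbb P(X>x)\le e^{-x}$ by (A.2). This proves (4).

Now fix $x$ and take $h=0$ and $\nu(u)=e^{u-x}1_{\{u>x\}}$. For $u>x$ we have $H(u)=e^{u-x}-1$ and $J(u)=H(u)-(u-x)$. Inequality (3) becomes
$$\mathbb E[H(A)]\le\beta\Big(\mathbb E[H(X)]-K(x)+v\,\mathbb E[e^{X-x};\,S=\infty,\,X>x]\Big).$$
The left side is at least $\beta\,\mathbb E[H(X)]$, and the last expectation is at most $e^{-x}$ by (A.1). Hence $\beta K(x)\le ze^{-x}$. □

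**Lemma A.2.** *(a) If $\xi>0$ and $F\le e^{-\xi}$, then $e^{\theta\xi}\le2+e^\xi Y(\xi)/(1-\beta^2)$.*

*(b) If $D=1_{\{S=\infty\}}$ almost surely, then $F\ge\Psi(z)$.*

*Proof.* For any $\xi>0$, take $H(x)=e^{\gamma(x\wedge\xi)}$ in (3), and let $W'=A\wedge\xi-X\wedge\xi$. Then
$$H(X)W+J(X)=H(X)\big(W'+(A-\xi)^+\big)+J(X\wedge\xi).$$
We have $W'\le W$, and $W'>0$ only if $S<\infty$ and $X<\xi$. Thus $\nu(X)Q1_{\{S<\infty\}}\ge\gamma H(X)W'$. Also $H(A)\ge H(X)(1+\gamma W')$. Since $\beta(1-\gamma)=\gamma$, the terms in $W'$ cancel from (3), leaving
$$\mathbb E_+[H(X)]-\beta\,\mathbb E[J(X\wedge\xi)]\le\beta\,\mathbb E_+\big[H(X)\big(vD+(A-\xi)^+\big)\big].$$
Let $m=\mathbb E^\infty[e^{-\theta(A\wedge\xi)}]$. By (A.1) and (A.2),
$$\mathbb E[J(X\wedge\xi)]=\mathbb E[H(X);\,S<\infty,\,X<\xi]=(1+\beta)(1-m).$$
Therefore
$$(1-\beta^2)(1-m)+\mathbb E_+[H(X);S=\infty]\le\beta\,\mathbb E_+\big[H(X)\big(vD+(A-\xi)^+\big)\big].\tag{A.5}$$

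For (a), the right side is at most $e^{\gamma\xi}Y(\xi)$. By Jensen's inequality, $m\le(F+e^{-\xi})^\theta\le2e^{-\theta\xi}$. Substitute both bounds into (A.5) and multiply by $e^{\theta\xi}/(1-\beta^2)$.

For (b), take $\xi>T$. The right side of (A.5) is then $z\,\mathbb E_+[H(X);S=\infty]$, and this expectation is at most $m$ by (A.1). So $(1-\beta^2)(1-m)\le(z-1)m$, that is, $m\ge(1-\beta^2)/(z-\beta^2)$. Jensen's inequality gives $F=\mathbb E^\infty[e^{-A}]\ge m^{1+\beta}\ge\Psi(z)$. □

**Lemma A.3.** *For every $1<z\le e$, we have $\Pi(z)\le z^{0.3}\,\Psi(z)\le1.35\,\Psi(z)$.*

*Proof.* Let $f(\ell)=e^{\gamma\ell}-\beta^2e^{-\theta\ell}$. Then
$$\frac{\Psi(z_{j+1})}{\Psi(z_j)}=e^{\ell_j}\left(\frac{f(\ell_j)}{1-\beta^2+\beta\ell_j}\right)^{1+\beta}.$$
We have $f(0)=1-\beta^2$ and $f'(\ell)=\beta(\theta e^{\gamma\ell}+\gamma e^{-\theta\ell})$. Hoeffding's (1963) lemma states that a mean-zero variable $Z$ with values in an interval of length one satisfies $\mathbb E[e^{\ell Z}]\le e^{\ell^2/8}$. Hence, for $0\le\ell\le1$,
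$$f'(\ell)\le\beta e^{\ell^2/8}\le\beta(1+0.135\ell^2),\qquad\text{so}\qquad f(\ell)\le(1-\beta^2+\beta\ell)\,e^{0.045\ell^2}.$$
Since every $\ell_j\le1$, we also have
$$\ell_j-\ell_{j+1}\ge\ell_j-\ln(1+\ell_j)=\ell_j^2\int_0^1\frac{u\,du}{1+\ell_ju}\ge(1-\ln2)\ell_j^2\ge0.3\ell_j^2.$$
Combining these bounds,
$$\ln\Psi(z_{j+1})-\ln\Psi(z_j)\le\ell_j+0.09\ell_j^2\le\ell_j+0.3(\ell_j-\ell_{j+1}).$$
Summing over $j$ and using $\Psi(z_j)\to1$ gives $-\ln\Psi(z)\le L+0.3\ln z$. Finally, $e^{0.3}<1.35$. □

**Part (ii)** follows from Lemmas A.2(b) and A.3.

**Part (i):** Let $x_0=\ln(1/F)$. If $x_0\le L$, then $F\ge\Pi(z)$ and we are done. Otherwise define
$$x_{j+1}=x_j-\ell_j>0,\qquad \mu_j=z_je^{-x_j}=e^{-x_{j+1}},\qquad b_j=1+\beta\sum_{i=1}^j\frac1{z_i}.$$
These satisfy $\mu_0=zF$ and $\mu_{j+1}=z_{j+1}\mu_j$, and therefore
$$b_{j+1}\mu_{j+1}=(b_j+\beta)\mu_j+\beta\ell_jb_j\mu_j.\tag{A.6}$$
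We will also use
$$\beta\int_x^\infty\min\{z_je^{-u},e^{-x}\}\,du=\beta(1+\ell_j)e^{-x}\le z_{j+1}e^{-x}.\tag{A.7}$$

*Step 1: For every $j\ge0$,*
$$Y(x_j)\le(b_j+\beta)\mu_j,\qquad M(x)\le b_j\mu_j+z_{j+1}e^{-x}\ \text{ for almost every }x\in(x_{j+1},x_j).\tag{A.8}$$

For $j=0$, the bound $M(u)\le ze^{-u}$ gives $Y(x_0)\le(1+\beta)\mu_0$. Together with (4) and (A.7), it also gives $M(x)\le\mu_0+z_1e^{-x}$.

Suppose (A.8) holds for $j$. Integrating its second inequality and using (A.6),
$$Y(x_{j+1})\le Y(x_j)+\beta\ell_jb_j\mu_j+\beta z_{j+1}e^{-x_{j+1}}\le(b_{j+1}+\beta)\mu_{j+1}.$$
Next, for $x\in(x_{j+2},x_{j+1})$, bound the integrand of (4) on three ranges:

- For $u>x_j$, it is at most $M(u)$.
- For $x_{j+1}<u<x_j$, it is at most $b_j\mu_j+\min\{z_{j+1}e^{-u},e^{-x}\}$, by (A.8).
- For $x<u<x_{j+1}$, it is at most $e^{-x}=\min\{z_{j+1}e^{-u},e^{-x}\}$, because $u-x\le\ell_{j+1}$.

By (A.7) and (A.6),
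$$M(x)\le Y(x_j)+\beta\ell_jb_j\mu_j+z_{j+2}e^{-x}\le b_{j+1}\mu_{j+1}+z_{j+2}e^{-x}.$$
This completes the induction.

*Step 2: Reduction to a bounded prize.* Let $k$ be the first index with $z_k\le e$. Since $F\le e^{-x_k}$, Lemma A.2(a) and (A.8) give
$$e^{\theta x_k}\le2+\frac{(b_k+\beta)z_k}{1-\beta^2}.$$
Now $\Pi(z)/F=e^{x_k}\Pi(z_k)$. By Lemma A.3,
$$\frac{\Pi(z)}F\le1.35\,\rho^{1+\beta},\qquad\text{where}\quad\rho=\frac{2(1-\beta^2)+(b_k+\beta)z_k}{z_k-\beta^2}.\tag{A.9}$$

*Step 3: $\rho\le6.2$.* Suppose $k=0$. Assumption 1 gives $z\ge\max\{1,2\beta\}$, so $z-\beta^2\ge3/4$. Hence
$$\rho=1+\beta+\frac{2-\beta^2+\beta^3}{z-\beta^2}\le2+\frac83.$$

Suppose $k\ge1$. Then $z_{k-1}>e$, so $z_k>1+\beta$. Since $z_{j-1}\ge e^{z_j-1}$, we have $z_{k-2}>5.57$ and $z_{k-3}>96$ whenever these terms exist, and the earlier terms at least double at each step. Thus
$$\sum_{i=1}^{k-1}\frac1{z_i}\le\frac1e+\frac1{5.57}+\frac2{96}<0.6,$$
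which gives $(b_k+\beta)z_k\le(1+1.6\beta)z_k+\beta$. The resulting bound on $\rho$ decreases in $z_k$. Evaluating it at $z_k=1+\beta$,
$$\rho\le\frac{3+3.6\beta-0.4\beta^2}{1+\beta-\beta^2}\le6.2.$$

By (A.9), $\Pi(z)/F\le1.35\cdot6.2^2<52$. ∎

### A.6 Proof of Corollary 1

The orders of the first two entries follow from their formulas. By Propositions 3 and 4, it suffices to prove the remaining claims for $\Pi(z)$.

**Part (i):** Proposition 4(ii), applied to the calendar, gives $\Pi(z)\ge\Psi(z)$. Since $\Pi$ decreases in $z$, Lemma A.3 gives $\Pi(z)\le1.35\,\Psi(\min\{z,e\})$. Both bounds are of order $(1-\beta)^{1+\beta}$, and $(1-\beta)^{1+\beta}/(1-\beta)^2\to1$.

**Part (ii):** For each fixed $j\ge1$, $z_j/\ln_jv\to\beta$. Also $\Pi(z)=\Pi(z_{n+1})/(z_0\cdots z_n)$, and $\ell_0\le L\le\ell_0/(1-\beta)$, applied with $z_{n+1}$ in place of $z$, gives
$$z_{n+1}^{-1/(1-\beta)}\le\Pi(z_{n+1})\le z_{n+1}^{-1}.$$
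The upper bound tends to zero. The lower bound, multiplied by $(\ln_nv)^\varepsilon$, tends to infinity. ∎
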